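# A short proof that finding checkerboard patterns is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A biclustering is consistent if every feature and every sample has its largest average in its own bicluster. Trapp, Prokopyev and Busygin proved that it is $NP$-complete to decide whether a data matrix has a large submatrix with a consistent two-class biclustering that respects a given partial classification. We give a simpler proof by a direct reduction from the independent set problem. The data matrix is the identity minus an adjacency matrix, and only the signs of its row and column sums matter. The proof also shows that the problem remains $NP$-complete for symmetric matrices with entries in $\{-1,0,1\}$.

*Keywords: consistent biclustering, computational complexity, independent set*

## 1 Introduction

Consider a matrix $A=(a_{ij})_{m\times n}$ whose rows are features and whose columns are samples. A *biclustering with two classes* consists of disjoint nonempty sets of samples $\mathcal S_1,\mathcal S_2$ and disjoint nonempty sets of features $\mathcal F_1,\mathcal F_2$. Rows and columns outside these sets are discarded as outliers. The consistency criterion of Busygin, Prokopyev and Pardalos [1] asks that the remaining submatrix show a "checkerboard" pattern, with each row and column larger on average inside its own bicluster than outside it.

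The main complexity result of Trapp, Prokopyev and Busygin [8, Theorem 2] is the $NP$-completeness of the *conditionally biclustering-admitting submatrix* problem (CBASM). This problem asks for a large consistent biclustering that respects a given partial classification. We reprove their theorem from one observation. If $B$ is the adjacency matrix of a graph, then row $v$ of $I-B$ has a positive sum over a vertex set exactly when that set contains $v$ and no neighbor of $v$.

Section 2 compares this approach with earlier ones, and Section 3 gives the definition of consistency. Section 4 contains the proof and a consequence for approximation. Section 5 concludes.

## 2 Related Work

The proof in [8] starts from the Balanced Complete Bipartite Subgraph problem, whose hardness rests on a further reduction from Clique [2, 4]. It borders the biadjacency matrix with a row and a column of entries $1-\epsilon$. An averaging estimate then shows that, for small enough $\epsilon$, a consistent biclustering cannot include a missing edge. We keep from that proof the use of one extra row and column as the second bicluster.

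Kundakcioglu and Pardalos [6] proved $NP$-hardness of the closely related feature selection problem, in which all samples are classified and retained; see also [7]. We describe their argument from memory. It uses two samples and a class with a single feature. It rewrites a Knapsack instance in homogeneous form, converts sums to averages, and perturbs the thresholds to make the inequalities strict. The hardness therefore comes from large numbers in the matrix.

The reduction below needs no intermediate problem, small parameter or estimate, and both of its directions follow from a single equivalence. Its only outside ingredient is the $NP$-completeness of Independent Set [2, 5]. The idea of using diagonal entries to make the chosen rows and columns coincide is not new: Gilboa and Zemel [3] use a similar device in their reductions from Clique to problems about Nash equilibria. We do not know of an earlier application to consistent biclustering.

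## 3 Consistent Biclustering

For a feature $i$, a sample $j$ and a class $h\in\{1,2\}$, define the averages

$$c_{ih}=\frac{1}{|\mathcal S_h|}\sum_{p\in\mathcal S_h}a_{ip},\qquad d_{jh}=\frac{1}{|\mathcal F_h|}\sum_{q\in\mathcal F_h}a_{qj}.$$

**Definition 1** ([1]) *The biclustering $\mathcal B=((\mathcal S_1,\mathcal F_1),(\mathcal S_2,\mathcal F_2))$ is consistent if, for $h=1,2$,*

$$c_{ih}>c_{i,3-h}\quad\text{for all } i\in\mathcal F_h, \tag{1}$$

$$d_{jh}>d_{j,3-h}\quad\text{for all } j\in\mathcal S_h. \tag{2}$$

## 4 Computational Complexity

We consider CBASM as posed in [8]. As usual for a statement about $NP$, the entries of the input matrix are rational numbers written in binary.

**Instance**: A matrix $A=(a_{ij})_{m\times n}$, disjoint sets of samples $\tilde{\mathcal S}_1,\tilde{\mathcal S}_2$, disjoint sets of features $\tilde{\mathcal F}_1,\tilde{\mathcal F}_2$, and integers $k\le n$, $\ell\le m$, $k_h\le|\tilde{\mathcal S}_h|$, $\ell_h\le|\tilde{\mathcal F}_h|$ for $h=1,2$.

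**Question**: Does $A$ have a consistent biclustering $((\mathcal S_1,\mathcal F_1),(\mathcal S_2,\mathcal F_2))$ such that, for $h=1,2$,

$$\mathcal S_h\cap\tilde{\mathcal S}_{3-h}=\emptyset,\qquad |\mathcal S_h\cap\tilde{\mathcal S}_h|\ge k_h,\qquad |\mathcal S_1|+|\mathcal S_2|\ge k, \tag{3}$$

$$\mathcal F_h\cap\tilde{\mathcal F}_{3-h}=\emptyset,\qquad |\mathcal F_h\cap\tilde{\mathcal F}_h|\ge \ell_h,\qquad |\mathcal F_1|+|\mathcal F_2|\ge \ell\,? \tag{4}$$

**Theorem 1** *CBASM is $NP$-complete. It remains so when $A$ is symmetric with entries in $\{-1,0,1\}$.*

**Proof.** The problem is in $NP$, since (1)–(4) can be checked in polynomial time once the four sets are given. For hardness we reduce from **Independent Set**, which is Karp's Clique problem on the complementary graph and is $NP$-complete [2, 5]:

**Instance**: A simple graph $G=(V,E)$ and an integer $K$ with $1\le K\le|V|$.

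**Question**: Does $G$ have at least $K$ pairwise nonadjacent vertices?

Add an isolated vertex $z$. Index the rows and columns of $A$ by $V\cup\{z\}$, and put

$$a_{ij}=\begin{cases}1&\text{if } i=j,\\ -1&\text{if }\{i,j\}\in E,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

Take $\tilde{\mathcal S}_1=\tilde{\mathcal F}_1=V$, $\tilde{\mathcal S}_2=\tilde{\mathcal F}_2=\{z\}$, $k_1=\ell_1=K$, $k_2=\ell_2=1$ and $k=\ell=K+1$. This instance is built in polynomial time. Conditions (3)–(4) say exactly that $\mathcal S_2=\mathcal F_2=\{z\}$ and that $\mathcal S_1,\mathcal F_1$ are subsets of $V$ with at least $K$ elements each. Fix any such sets.

For row $z$ and column $z$, conditions (1) and (2) read $1>0$. A row $v\in\mathcal F_1$ has $c_{v2}=a_{vz}=0$, so it satisfies (1) exactly when its sum over $\mathcal S_1$ is positive. Its only nonzero entries are a $1$ at $v$ and a $-1$ at each neighbor of $v$. Hence

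$$\text{row } v\in\mathcal F_1\text{ satisfies (1)}\iff v\in\mathcal S_1\text{ and } v\text{ has no neighbor in }\mathcal S_1.$$

Since $A$ is symmetric, the same holds for columns and (2), with $\mathcal S_1$ and $\mathcal F_1$ exchanged. Therefore

$$\mathcal B\text{ is consistent}\iff \mathcal F_1=\mathcal S_1\text{ and this set is independent in } G. \tag{6}$$

So the CBASM instance has a solution if and only if $G$ has an independent set of size at least $K$. ■

Adding a constant to every entry of $A$ adds that constant to every average. The problem is thus also $NP$-complete for nonnegative data with entries in $\{0,1,2\}$.

Equivalence (6) matches solutions with independent sets one to one, so hardness of approximation transfers as well. By *maximum CBASM* we mean the problem of maximizing $|\mathcal S_1|+|\mathcal S_2|+|\mathcal F_1|+|\mathcal F_2|$ subject to (1)–(4).

**Corollary 1** *Let $0<\delta<1$. Unless $P=NP$, no polynomial-time algorithm approximates maximum CBASM within a factor $n^{1-\delta}$, even on feasible instances with a symmetric $n\times n$ matrix over $\{-1,0,1\}$.*

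**Proof.** Zuckerman [9] proved that, for every $\gamma>0$, it is $NP$-hard to approximate the maximum clique of an $N$-vertex graph within a factor $N^{1-\gamma}$. By complementation the same holds for the maximum size $\alpha$ of an independent set.

Apply the construction above with $K=1$ to a graph with $N\ge1$ vertices, so that $n=N+1$. By (6), the solutions correspond to the nonempty independent sets $W$ and have value $2(|W|+1)$. In particular, the instance is feasible. An $n^{1-\delta}$-approximate solution gives a set $W$ with

$$2|W|\ \ge\ |W|+1\ \ge\ \frac{\alpha+1}{n^{1-\delta}}.$$

This approximates $\alpha$ within $2(N+1)^{1-\delta}$, which is at most $N^{1-\delta/2}$ for all large $N$. Smaller graphs can be solved by enumeration, so $P=NP$. ■

## 5 Concluding Remarks

For the matrix (5), with the isolated vertex as the second class, the consistency conditions reduce to the definition of an independent set. This gives the full $NP$-completeness theorem of [8], and gives it for symmetric matrices with three fixed values. Like the reduction in [8], ours uses both the partial classification and the freedom to discard rows and columns. It does not address the complexity of deciding whether an entire matrix, with nothing prescribed or discarded, has a consistent biclustering.

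## References

[1] S. Busygin, O.A. Prokopyev, P.M. Pardalos, Feature selection for consistent biclustering via fractional 0–1 programming, *Journal of Combinatorial Optimization*, 10 (2005), pp. 7–21.

[2] M.R. Garey, D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W.H. Freeman, San Francisco, 1979.

[3] I. Gilboa, E. Zemel, Nash and correlated equilibria: some complexity considerations, *Games and Economic Behavior*, 1 (1989), pp. 80–93.

[4] D.S. Johnson, The NP-completeness column: an ongoing guide, *Journal of Algorithms*, 8 (1987), pp. 438–448.

[5] R.M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum Press, 1972, pp. 85–103.

[6] O.E. Kundakcioglu, P.M. Pardalos, The complexity of feature selection for consistent biclustering, in *Clustering Challenges in Biological Networks*, World Scientific, 2009, pp. 257–266.

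[7] A. Mucherino, S. Cafieri, A new heuristic for feature selection by consistent biclustering, arXiv:1003.3279, 2010.

[8] A. Trapp, O.A. Prokopyev, S. Busygin, Finding checkerboard patterns via fractional 0–1 programming, *Journal of Combinatorial Optimization*, 20 (2010), pp. 1–26.

[9] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, *Theory of Computing*, 3 (2007), pp. 103–128.
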